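# Tight Finite-Time Complexity of the Online Primal-Dual Natural Actor-Critic Algorithm with Constant Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the online primal-dual natural actor-critic algorithm of Zeng, Doan and Romberg for tabular discounted constrained Markov decision processes (CMDPs). They state a rate of $\widetilde{\mathcal O}(K^{-1/6})$ after $K$ samples, for the average optimality gap and for the average constraint violation measured without cancellation. We determine the best exponent attainable with constant step sizes. Under Slater's condition and uniform ergodicity, the unmodified algorithm attains $\widetilde{\mathcal O}(K^{-1/4})$ with a tuning in which the dual variable is the fastest variable. Our main contribution is a matching lower bound. We construct two fixed two-state CMDPs, with state-dependent action sets, such that every choice of constant step sizes has error $\widetilde\Omega(K^{-1/4})$ on one of them. The step sizes may depend on $K$; we require only a critic step of at most $1$ and an exploration rate of at most $1/2$. The worst-case sample complexity of the best constant tuning is therefore $\widetilde\Theta(1/\delta^4)$. We also show that the originally proposed step sizes do not make this error vanish.

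## 1 Introduction

In a constrained Markov decision process (CMDP), an agent maximizes a cumulative reward while keeping several cumulative utilities above given thresholds (Altman, 1999). When the model is unknown, a classical approach couples an actor-critic method with a Lagrange multiplier (Borkar, 2005).

Zeng, Doan and Romberg (2021) study a fully online version of this approach. Each sample of a single trajectory triggers one update of the critic, one of the actor and one of the dual variable. The method has four parameters: three step sizes and an exploration rate. They state the rate $\widetilde{\mathcal O}(K^{-1/6})$ and ask whether it can be improved.

In this paper we find how far tuning these four parameters can go. Two requirements conflict. To reach accuracy $\delta$ in $K$ steps, the actor step size must be at least of order $1/(\delta K)$. To stay within $\delta$ of an active constraint, it must be at most about $\delta^3$, since otherwise the loop formed by the three variables amplifies the sampling noise. Together they force $K\gtrsim\delta^{-4}$.

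### 1.1 Main Contributions

We use the algorithm and the error criterion of Zeng et al. (2021), and allow the available actions to depend on the state.

* We prove an upper bound of $\mathcal O(K^{-1/4}\log^2K)$ under Slater's condition and uniform ergodicity (Theorem 1).
* We prove a lower bound of $\Omega(K^{-1/4}\log^{-20}K)$ on a fixed pair of CMDPs (Theorem 2). It holds for all constant step sizes with critic step at most $1$ and exploration rate at most $1/2$. No ordering or separation of time scales is assumed.
* We give a one-state example on which the step sizes of Zeng et al. have error bounded away from zero (Section 5). Their Theorem 1 therefore needs a correction, and we do not rely on it.

To our knowledge, these are the first matching bounds for this algorithm. The lower bound concerns the algorithm and is not an information-theoretic limit.

### 1.2 Related Works

Borkar (2005) proves asymptotic results for a constrained actor-critic method with a slow multiplier. Ding et al. (2020) obtain the rate $K^{-1/2}$ with exact gradients, when violations at different iterations may cancel. Khodadadian et al. (2021) analyze the unconstrained counterpart of the algorithm studied here.

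It is known that primal-dual iterates can oscillate, which makes violation without cancellation harder to control (Efroni et al., 2020; Müller et al., 2024). Most remedies change the algorithm by regularization or optimism (Ding et al., 2023; Lu et al., 2026). For example, Tran et al. (2026) obtain a last-iterate guarantee with $\widetilde{\mathcal O}(\delta^{-6})$ episodes in the tabular case. Stradi et al. (2024) attain the rate $K^{-1/2}$ with a model-based episodic method whose multiplier switches between extreme values. A fast dual variable behaves similarly in our upper bound, where the main difficulty is instead the stale entries of the online critic.

Stooke et al. (2020) view the primal-dual loop as an oscillator. Baelde (2026) studies its resonances under external forcing, in a linear-quadratic reduction with inactive projection. Our lower bound uses this viewpoint, but treats the actual stochastic algorithm, including the critic and the projection.

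We also borrow four standard tools: the mirror-descent analysis of natural policy gradient (Agarwal et al., 2020), suffix averaging (Shamir and Zhang, 2013), the Poisson equation (Benveniste et al., 1990), and conserved quantities of zero-sum dynamics (Mertikopoulos et al., 2018).

## 2 Constrained Markov Decision Processes

A CMDP has a finite state space $\mathcal S$, nonempty action sets $\mathcal A(s)$ contained in a finite set $\mathcal A$, a kernel $\mathcal P$, a discount factor $\gamma\in(0,1)$ and an initial distribution $\rho$. The reward $r_0$ and the utilities $r_1,\dots,r_N$ take values in $[0,1]$. Let $V_i^\pi$ and $Q_i^\pi$ be the discounted value functions of $r_i$, and let $d^\pi_\rho$ be the normalized discounted state visitation distribution. Given $b_i\ge0$, let $\pi^\star$ solve
$$\max_\pi V_0^\pi(\rho)\quad\text{subject to}\quad V_i^\pi(\rho)\ge b_i,\quad i=1,\dots,N.$$

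**Assumption 1 (Slater's condition).** For some $\xi\in(0,1]$, some policy has $V_i^\pi(\rho)\ge b_i+\xi$ for all $i\ge1$.

**Assumption 2 (Uniform ergodicity).** There are $C_0\ge1$, $\varrho\in(0,1)$ and $\underline\mu>0$ with the following property. Under every policy, the state chain has a stationary distribution with entries at least $\underline\mu$. From every starting state, its law at time $k$ is within $C_0\varrho^k$ of that distribution in total variation.

Write $V^\pi_\lambda=V_0^\pi+\sum_i\lambda_iV_i^\pi$, and define $Q_\lambda^\pi$ in the same way. The Lagrangian is $\mathcal L(\pi,\lambda)=V_\lambda^\pi(\rho)-\lambda^\top b$. With $\Lambda=2/(\xi(1-\gamma))$, put
$$\Delta(\pi)=V_0^{\pi^\star}(\rho)-\min_{\lambda\in[0,\Lambda]^N}\mathcal L(\pi,\lambda)=V_0^{\pi^\star}(\rho)-V_0^\pi(\rho)+\Lambda\sum_{i=1}^N[b_i-V_i^\pi(\rho)]_+ .$$

**Lemma 1.** Under Assumption 1, $\Delta(\pi)$ bounds both $V_0^{\pi^\star}(\rho)-V_0^\pi(\rho)$ and $\sum_i[b_i-V_i^\pi(\rho)]_+$ from above.

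All lemmas are proved in Appendix B.

## 3 Online Primal-Dual Natural Actor-Critic Algorithm

The parameters are the actor step $\alpha>0$, the critic step $\beta\in(0,1]$, the dual step $\eta>0$ and the exploration rate $\epsilon$. Let $\Pi$ be the projection onto $[0,\Lambda]$.

**Algorithm 1** (Zeng et al., 2021). Start with uniform $\pi_0=\widehat\pi_0$, with $\widehat Q_{i,0}=0$ and $\lambda_0=0$. Draw $s_0\sim\rho$ and $a_0\sim\widehat\pi_0(\cdot|s_0)$. For $k=0,1,\dots$:

1. Draw $s_{k+1}\sim\mathcal P(\cdot|s_k,a_k)$ and $a_{k+1}\sim\widehat\pi_k(\cdot|s_{k+1})$.
2. For $i=0,\dots,N$, update the visited entry only:
$$\widehat Q_{i,k+1}(s_k,a_k)=(1-\beta)\widehat Q_{i,k}(s_k,a_k)+\beta\big(r_i(s_k,a_k)+\gamma\widehat Q_{i,k}(s_{k+1},a_{k+1})\big).$$
3. With $\widehat Q_k=\widehat Q_{0,k}+\sum_i\lambda_{i,k}\widehat Q_{i,k}$, set $\pi_{k+1}(a|s)\propto\pi_k(a|s)e^{\alpha\widehat Q_k(s,a)}$ for all $(s,a)$.
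4. Set $\widehat\pi_{k+1}(a|s)=\epsilon/|\mathcal A(s)|+(1-\epsilon)\pi_{k+1}(a|s)$.
5. Set $\lambda_{i,k+1}=\Pi\big(\lambda_{i,k}-\eta\big(\sum_{s,a}\rho(s)\pi_k(a|s)\widehat Q_{i,k}(s,a)-b_i\big)\big)$.

The entries of each $\widehat Q_{i,k}$ stay in $[0,1/(1-\gamma)]$. We write $\mathbb E_k$ for expectation given the history through $(s_k,a_k)$. This history determines $\widehat Q_k$, $\pi_{k+1}$ and $\lambda_{k+1}$.

## 4 Main Results

Section 4.1 states the two bounds. Section 4.2 explains the difficulties and states five intermediate propositions, and Section 4.3 derives the theorems from them. Throughout, $L=\log K$. The positive constants $c,C$ may change between occurrences, and never depend on $K$ or on the step sizes.

### 4.1 Finite-Time Complexity

The error is the larger of the two quantities in Theorem 1 of Zeng et al.:
$$\mathrm{Err}_K=\max\Big\{\frac1K\sum_{k<K}\mathbb E\big[V_0^{\pi^\star}(\rho)-V_0^{\pi_k}(\rho)\big],\ \frac1K\sum_{k<K}\sum_{i=1}^N\mathbb E\big[b_i-V_i^{\pi_k}(\rho)\big]_+\Big\}.$$

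**Theorem 1.** Under Assumptions 1 and 2 there are $c_0,C>0$, depending only on $|\mathcal S|,|\mathcal A|,N,\gamma,\xi,C_0,\varrho,\underline\mu$, such that the following holds. If $K\ge3$, $\beta,\epsilon\in(0,1]$, $\alpha\le\eta$ and $\alpha L\le c_0\epsilon\beta$, then
$$\mathrm{Err}_K\le CL\Big(\frac1{\alpha K}+\epsilon+\sqrt{\beta L}+\sqrt{\alpha/\eta}\Big).$$
In particular, $\mathrm{Err}_K=\mathcal O(K^{-1/4}L^2)$ for
$$\alpha=K^{-3/4},\qquad\beta=K^{-1/2}L,\qquad\epsilon=K^{-1/4}L,\qquad\eta\ge K^{-1/4}.$$

**Theorem 2.** There are two CMDPs satisfying Assumptions 1 and 2, and constants $c,K_0$, such that the following holds. For all $K\ge K_0$, $\alpha,\eta>0$, $\beta\in(0,1]$ and $\epsilon\in[0,1/2]$, at least one of the two has
$$\mathrm{Err}_K\ge cK^{-1/4}L^{-20}.$$
The CMDPs differ only in their reward. Each has one constraint, one state with two actions and one state with a single action.

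Thus the best constant tuning has worst-case sample complexity $\widetilde\Theta(1/\delta^4)$. The lower bound applies even if the tuning knows the kernel, the discount factor and the constraint. The constant in Theorem 1 involves no action gaps, but it may be exponential in the mixing time.

### 4.2 Technical Challenges & Solution Sketch

**Technical Challenges.** A rarely chosen action has a critic entry that is about $1/(\epsilon\beta)$ steps out of date. With our step sizes, the resulting error bound $\alpha/(\epsilon\beta)$ is only logarithmically small. The upper bound therefore cannot rest on a uniformly accurate critic. The lower bound faces a different obstacle: the step sizes are arbitrary, so no variable can be treated as being in equilibrium.

**Convergence of Critic.** The critic is accurate on average over the current policy. Moreover, every entry is close to an average of past Q functions, with weights
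$$w_{j,k}(s,a)=\beta\,\mathbb 1\{(s_j,a_j)=(s,a)\}\prod_{j<t<k}\big(1-\beta\,\mathbb 1\{(s_t,a_t)=(s,a)\}\big).$$

**Proposition 1.** Let Assumptions 1 and 2 hold, and let $\alpha L\le c_0\epsilon\beta$. Put $\nu_0=\sqrt{\beta L}+\alpha L/\beta$. There are integers $W\asymp L/(\epsilon\beta)$ and $k_0\asymp WL$ such that, with probability at least $1-C/K$, for all $i,s,a$ and $k_0\le k\le K$,
$$\sum_{a'}\widehat\pi_k(a'|s)\big|\widehat Q_{i,k}(s,a')-Q_i^{\widehat\pi_k}(s,a')\big|\le C\nu_0,\tag{1}$$
$$\Big|\widehat Q_{i,k}(s,a)-\sum_{j=k-W}^{k-1}w_{j,k}(s,a)Q_i^{\widehat\pi_j}(s,a)\Big|\le C\nu_0.\tag{2}$$
On the same event, the weights in (2) have sum in $[1-1/K,1]$.

**Convergence of Actor and Dual.** Let $\Delta_k=\Delta(\pi_k)$. A fast dual variable makes $\Delta_k$ nearly monotone. We charge the underestimation caused by a stale entry to the recent decrease of $\Delta_k$, and these charges telescope.

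**Proposition 2.** Suppose also that $\alpha\le\eta$, and put $\nu=\epsilon+\sqrt{\beta L}+\sqrt{\alpha/\eta}$. On the event of Proposition 1,
$$\sum_{k<K}\Delta_k\le CL(1/\alpha+K\nu).$$

**The Hard Instances.** The initial state has the single action $0$. The other state has actions $\pm1$. Every transition leads to these states with probabilities $1/3$ and $2/3$, respectively. An action determines its state, so we index tables by $a\in\{-1,0,1\}$. Let
$$r_1(a)=\frac{1+a}2,\qquad b_1=\frac1{2(1-\gamma)}.$$
The reward is $r_0(a)=\lambda^\star(1-a)/2$ in the CMDP $\mathcal M_1$, and $r_0=r_1$ in $\mathcal M_2$. The constants $\gamma\le1/9$ and $\lambda^\star\le1$ are chosen small, in this order, in Lemma 4 and Appendix A.5.

Put $x=\pi(1)-\pi(-1)$. Then $V_1^\pi(\rho)=b_1+\xi x$ with $\xi=\gamma/(3(1-\gamma))$. Both assumptions hold, and $\Lambda=6/\gamma$. The optimum is $x=0$ in $\mathcal M_1$ and $x=1$ in $\mathcal M_2$.

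For the lower bound we fix
$$\delta=K^{-1/4}L^{-20},\qquad\text{so that}\qquad K=L^{-80}\delta^{-4}.$$
We aim to refute the hypothesis
$$\sum_{k<K}\mathbb E|x_k|\le\delta K\ \text{ on }\mathcal M_1\qquad\text{and}\qquad\sum_{k<K}\mathbb E(1-x_k)\le\delta K\ \text{ on }\mathcal M_2.\tag{H}$$
In the next three statements, $K$ is large and the parameters are as in Theorem 2.

**Proposition 3.** Hypothesis (H) implies $\min\{\alpha,\beta,\eta\}\ge c/(\delta K)=cL^{80}\delta^3$.

**Proposition 4.** Hypothesis (H) fails if $\beta\ge L^{20}\delta^2$.

**Proposition 5.** Hypothesis (H) fails if $\beta\le L^{20}\delta^2$.

In both of the last two cases, we first show that (H) keeps the whole system near equilibrium at most times. We then find an oscillating mode that cannot stay small. With a fast critic, the mode accumulates noise like a random walk. With a slow critic, the lag makes it exponentially unstable.

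### 4.3 Proof of Theorems 1 and 2

By Lemma 1, $\mathrm{Err}_K\le K^{-1}\sum_k\mathbb E\Delta_k$. Since $\Delta_k\le C$, the exceptional event of Proposition 1 contributes at most $C/K$. Proposition 2 now gives Theorem 1.

On $\mathcal M_1$ the optimality gap is $\lambda^\star\xi x$ and the violation is $\xi[-x]_+$, while $|x|=x+2[-x]_+$. On $\mathcal M_2$ the gap is $\xi(1-x)$. Hence $\mathrm{Err}_K\le\lambda^\star\xi\delta/3$ on both instances implies (H). Propositions 4 and 5 exclude this, which proves Theorem 2. ∎

## 5 An Example with the Original Step Sizes

Zeng et al. take $\alpha\asymp\eta\asymp K^{-5/6}$, $\beta\asymp K^{-1/2}$ and $\epsilon\asymp K^{-1/6}$. Their proof telescopes against a fixed multiplier and later lets that multiplier depend on $k$. A fixed multiplier controls only the violation of the averaged values. The difference matters even with a common action set.

**Proposition 6.** With these step sizes, some one-state, two-action CMDP satisfying both assumptions has $\liminf_{K\to\infty}\mathrm{Err}_K>0$.

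*Proof.* Take actions $\pm1$, $\gamma=1/2$, $r_1(a)=(1+a)/2$, $r_0=1-r_1$ and $b_1=1$. Then $V_1^\pi=1+x$, $V_0^\pi=1-x$, $\xi=1$ and $\Lambda=4$. Write $x=\tanh(\theta/2)$.

With the exact critic $Q^{\widehat\pi_k}$, the unprojected increments of $\theta$ and $\lambda$ would be $\alpha(\lambda-1)$ and $-\eta(1-\epsilon/2)x$. To first order they preserve
$$H=\tfrac12(\lambda-1)^2+(2-\epsilon)\tfrac\eta\alpha\log\cosh(\theta/2),\qquad H_0=\tfrac12.$$

Work on the event of Proposition 1, where $k_0=\widetilde{\mathcal O}(K^{2/3})$. While $H\le1$, the logit $\theta$ is bounded, so (1) bounds every critic error by $\widetilde{\mathcal O}(K^{-1/4})$ after time $k_0$. The unprojected steps therefore change $H$ by at most $\widetilde{\mathcal O}(\alpha k_0+\alpha K^{3/4})=o(1)$ in total. An active projection decreases $H$ but leaves it at least $1/2$. Hence $H_k=1/2+o(1)$ for all $k\le K$.

At each $k\ge k_0$, then, either $|\theta_k|\ge c$ or $|\lambda_k-1|\ge1/2$. Take a small constant $c'$ and consider the next $c'/\alpha$ steps. In the first case $|\theta|$ stays above $c/2$. In the second, $\theta$ moves monotonically with speed at least $\alpha/4$. In both cases the average of $|x|$ over these steps is bounded below. Since $K^{-1}\sum_k\mathbb E|x_k|\le3\,\mathrm{Err}_K$, the claim follows. ∎

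## 6 Conclusion & Future Work

For tabular CMDPs with state-dependent action sets, under Slater's condition and uniform ergodicity, the best worst-case rate of Algorithm 1 over constant step sizes with $\beta\le1$ and $\epsilon\le1/2$ is $K^{-1/4}$, up to logarithms. We leave open the best exponent for time-varying step sizes, and for the criterion that allows violations to cancel. It would also be interesting to obtain the lower bound with the same action set in every state.

## A Proof of Main Results

All vector norms are maximum norms.

### A.1 Proof of Proposition 1

Let $W=\lceil C'L/(\epsilon\beta)\rceil$ with $C'$ large. We may assume $W\le K$, so that $1/K\le\sqrt{\beta L}$. Each step changes $\log\pi_k(a|s)$ and $\log\widehat\pi_k(a|s)$ by at most $C\alpha$. For $c_0$ small, these probabilities thus change by at most a factor $2$ in $W$ steps. Also $\|Q_i^{\widehat\pi_j}-Q_i^{\widehat\pi_k}\|\le C\alpha|j-k|$.

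Fix $t_0$ with $C_0\varrho^{t_0}\le\underline\mu/2$. Given the history at time $j$, couple the trajectory with the one under the frozen policy $\widehat\pi_j$. This shows that $s_{j+t_0+1}=s$ with probability at least $\underline\mu/2-C\alpha\ge\underline\mu/4$.

Fix $k\ge W$ and condition on the history at time $k-W$. Put
$$p=\widehat\pi_{k-W}(a|s),\qquad n=\lceil W\epsilon/(|\mathcal A|p)\rceil\le W.$$
Split the last $n$ steps before $k$ into blocks of length $t_0+1$. Each block ends in a visit to $(s,a)$ with conditional probability at least $cp$. For $C'$ large, a Chernoff bound gives at least $L/\beta$ visits, except with probability $K^{-3}$. These $n$ steps then carry total weight at least $1-1/K$.

Fix $i$, and let $E_j$ be the maximum over $s$ of the left side of (1) at time $j$. The entry $\widehat Q_{i,k}(s,a)$ is the $w_{j,k}$-weighted sum of the targets $r_i(s,a)+\gamma\widehat Q_{i,j}(s_{j+1},a_{j+1})$. Each target has conditional mean within $\gamma E_j$ of $Q_i^{\widehat\pi_j}(s,a)$.

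Index the centered targets by visit number. They form bounded martingale differences with deterministic weights $\beta(1-\beta)^m$. By Azuma's inequality and a union bound over the number of visits, their weighted sum is always at most $C\sqrt{\beta L}$, except with probability $C/K$. The left side of (2) is therefore at most
$$\gamma\max_{k-W\le j<k}E_j+C\sqrt{\beta L}.$$

Replacing the weighted average in (2) by $Q_i^{\widehat\pi_k}(s,a)$ costs at most $C\alpha n+C/K$. Since $n\,\widehat\pi_k(a|s)\le CL/\beta$, we obtain
$$E_k\le\gamma\max_{k-W\le j<k}E_j+C\nu_0.$$
Iterating this $CL$ times proves (1), and then (2). ∎

### A.2 Proof of Proposition 2

Since $\alpha L/\beta\le\epsilon$ and $\|\widehat\pi_k-\pi_k\|\le\epsilon$, both (1) and (2) hold with $\pi$ in place of $\widehat\pi$ and $\nu$ in place of $\nu_0$. Let $t=\lceil(\alpha\eta)^{-1/2}\rceil$ and $k_1=k_0+t$. Then $k_1+W\le CL/\alpha$, so we may assume $k_1+W<K$.

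**Step 1: the dual variable nearly minimizes.** Let $k\ge k_1$. The estimates used in the last $t$ dual updates are all within $C\nu$ of $V_i^{\pi_k}(\rho)$. If $|V_i^{\pi_k}(\rho)-b_i|\ge C\nu+\Lambda/(\eta t)$, these updates have driven $\lambda_{i,k}$ to the minimizing endpoint of $[0,\Lambda]$. As $1/(\eta t)\le\nu$, in all cases
$$\mathcal L(\pi_k,\lambda_k)\le V_0^{\pi^\star}(\rho)-\Delta_k+C\nu.\tag{3}$$

**Step 2: comparison with a recent policy.** For a state distribution $\rho'$, put
$$D_{\rho'}(\pi',\pi)=\tfrac1{1-\gamma}\mathbb E_{s\sim d^{\pi'}_{\rho'}}\mathrm{KL}\big(\pi'(\cdot|s)\,\|\,\pi(\cdot|s)\big).$$
The logarithm of the normalizer in the actor update is $\alpha\langle\pi_k,\widehat Q_k\rangle_s+\mathcal O(\alpha^2)$, where $\langle\cdot,\cdot\rangle_s$ sums over the actions at $s$. The performance difference lemma then gives
$$(V_{\lambda_k}^{\pi'}-V_{\lambda_k}^{\pi_k})(\rho')=\frac{D_{\rho'}(\pi',\pi_k)-D_{\rho'}(\pi',\pi_{k+1})}\alpha+\frac{\mathbb E_{s\sim d_{\rho'}^{\pi'}}\langle\pi'-\pi_k,Q_{\lambda_k}^{\pi_k}-\widehat Q_k\rangle_s}{1-\gamma}+\mathcal O(\alpha).\tag{4}$$

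Let $k_1\le j\le m\le j+W$ with $m<K$, and take $\pi'=\pi_j$. For $j\le k\le m$ we have $\pi_j\le2\pi_k$, so (1) bounds the inner product by $C\nu$. Summing (4),
$$\sum_{k=j}^m(V_{\lambda_k}^{\pi_k}-V_{\lambda_k}^{\pi_j})(\rho')=\frac{D_{\rho'}(\pi_j,\pi_{m+1})}\alpha+\mathcal O\big((m-j+1)\nu\big).\tag{5}$$
For $\rho'=\rho$, use (3) and $\mathcal L(\pi_j,\lambda_k)\ge V_0^{\pi^\star}(\rho)-\Delta_j$. This yields
$$0\le\frac{D_\rho(\pi_j,\pi_{m+1})}\alpha\le\sum_{k=j}^m(\Delta_j-\Delta_k+C\nu).\tag{6}$$
Every policy has $d_\rho^\pi(s)\ge(1-\gamma)\gamma^{t_0}\underline\mu/2$, so $D_{\rho'}\le CD_\rho$. Taking $\rho'=\mathcal P(\cdot|s,a)$ in (5) gives
$$\sum_{k=j+1}^m(Q_{\lambda_k}^{\pi_k}-Q_{\lambda_k}^{\pi_j})(s,a)\le C\sum_{k=j+1}^m(\Delta_j-\Delta_k+C\nu).\tag{7}$$

**Step 3: near monotonicity.** Let $S_n$ be the mean of $\Delta_{m-n+1},\dots,\Delta_m$. For $n\le m-j$, inequality (6) gives $S_{n+1}\le\Delta_{m-n}+C\nu$. Since $nS_n=(n+1)S_{n+1}-\Delta_{m-n}$, we get $S_n\le S_{n+1}+C\nu/n$. Summing over $n$,
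$$\Delta_m\le\Delta_j+CL\nu.\tag{8}$$

**Step 4: stale entries.** Fix $(s,a)$. For fixed $j$, the weights $w_{j,k}$ are nonnegative and nonincreasing in $k$. By Abel summation, (7) remains true with these weights inserted on both sides. Sum over $j\ge k_1$, with $m=\min\{j+W,K-1\}$. The terms with $k<k_1+W$ contribute $\mathcal O(W)$. Using (2), and then (8),
$$\begin{aligned}\sum_{k=k_1+W}^{K-1}(Q_{\lambda_k}^{\pi_k}-\widehat Q_k)(s,a)&\le C(W+K\nu)+C\sum_{k=k_1+W}^{K-1}\ \sum_{j=k-W}^{k-1}w_{j,k}(\Delta_j-\Delta_k)\\&\le C(W+KL\nu)+C\sum_{k=k_1+W}^{K-1}(\Delta_{k-W}-\Delta_k)\\&\le C(W+KL\nu).\end{aligned}$$

**Step 5: comparison with $\pi^\star$.** By (3) and the feasibility of $\pi^\star$, we have $\Delta_k\le(V_{\lambda_k}^{\pi^\star}-V_{\lambda_k}^{\pi_k})(\rho)+C\nu$ for $k\ge k_1$. Sum (4) over $k<K$ with $\pi'=\pi^\star$ and $\rho'=\rho$. The divergences contribute at most $C/\alpha$. The remaining terms with $k<k_1+W$ contribute at most $CL/\alpha$. For later $k$, (1) bounds the $\pi_k$ part of the inner product, and Step 4 bounds the $\pi^\star$ part. ∎

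### A.3 Proof of Proposition 3

Let $\theta_k=\log(\pi_k(1)/\pi_k(-1))$, so that $x_k=\tanh(\theta_k/2)$. Put $y_k=(1-\epsilon)x_k$. Given the past, $a_{k+1}=a$ with probability $(1+ay_k)/3$.

Each entry of $\widehat Q_{i,k}$ is at most $\min\{1,\beta k\}/(1-\gamma)$. Hence $|\theta_k|\le C\alpha k\min\{1,\beta k\}$. Let $n_0=\lceil2\delta K\rceil$. On $\mathcal M_2$, (H) rules out that $x_k\le1/2$ surely for all $k\le n_0$. Therefore
$$\alpha n_0\min\{1,\beta n_0\}\ge c.\tag{9}$$

Now consider $\mathcal M_1$. Let $n_1=C'n_0$ for a large integer $C'$. By the Markov and Azuma inequalities, two things happen together with positive probability:

* $\sum_{k<K}|x_k|\le n_0$.
* For all $n_1\le k<K$, each action $\pm1$ occurs between $k/4$ and $k/2$ times before time $k$.

Fix such a path. Let $p_a=\sum_{j<k}w_{j,k}(a)$. For $k\ge n_1$, the numbers $p_1,p_{-1}$ are within a factor $2$ of each other and at least $c\min\{1,\beta k\}$.

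Put $r=r_0+\lambda_kr_1$, so that $r(1)=\lambda_k$ and $r(-1)=\lambda^\star$. The critic is linear in the reward and $\gamma/(1-\gamma)\le1/8$. Thus
$$p_a\,r(a)\le\widehat Q_k(a)\le p_a\big(r(a)+\|r\|/8\big).$$
If $\lambda_k\le\lambda^\star/8$, the logit therefore decreases by at least $c\alpha\min\{1,\beta n_0\}$. If $\lambda_k=\Lambda\ge8\lambda^\star$, it increases by at least that much.

Any $n_1$ consecutive times include one with $|x_k|\le1/2$. By (9), for $C'$ large, neither condition on $\lambda_k$ can persist for $3n_1$ steps after time $n_1$.

Since $\lambda_k\le\eta kb_1$, the first condition gives $\eta\ge c/n_1$. While $\beta k\le1/4$, we have $\widehat Q_{1,k}(0)\le b_1/2$. Hence $\lambda_k=\Lambda$ for $Cn_1\le k\le1/(4\beta)$, and the second condition gives $\beta\ge c/n_1$. The bound on $\alpha$ follows from (9). ∎

### A.4 Technical Lemmas for Propositions 4 and 5

Assume (H) and work on $\mathcal M_1$. All $o(\cdot)$ terms refer to $K\to\infty$ and are uniform in the step sizes.

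Let $U_k$ be the critic table that the algorithm would compute for the reward $r(a)=a$. Put $Z_k(a)=U_k(a)-a$. With $\mathbf e_a$ the coordinate vector,
$$Z_{k+1}=Z_k+\beta\,\mathbf e_{a_k}\big(\gamma a_{k+1}+\gamma Z_k(a_{k+1})-Z_k(a_k)\big).\tag{10}$$
Define
$$\ell_k=\lambda_k-\lambda^\star,\qquad g_k=2(\widehat Q_{1,k}(0)-b_1),\qquad d_k=1+\frac{Z_k(1)-Z_k(-1)}2,\qquad\iota=e^{-K^{1/4}}.$$

**Lemma 2.** There is an event of probability at least $1/2$, determined by time $K/8$, on which the following hold for all $k\ge K/8$. We have $\|Z_k\|\le2\gamma$, hence $d_k\in[1/2,3/2]$, and
$$\theta_{k+1}=\theta_k+\alpha\big(\ell_kd_k+\mathcal O(\iota)\big),\qquad\lambda_{k+1}=\Pi(\lambda_k-\eta g_k/2),\qquad g_k=Z_k(0)+\mathcal O(\iota).\tag{11}$$

From now on we condition on this event, and we use three conventions.

* Let $\tau$ be an independent uniform integer in $[K/4,K/2]$. A *sampled time* is $k=\tau+j$ with deterministic $0\le j\le K/4$. At such a time, $\mathbb E|x_k|\le C\delta$. All shifts and windows used below have length $o(K)$.
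* An event is *typical* if it has probability $1-\mathcal O(L^{-3})$.
* An event holds *with high probability* (w.h.p.) if it has probability at least $1-e^{-cL^2}$. By Azuma's inequality, a sum of bounded martingale differences with deterministic weights $c_j$ is w.h.p. at most $L(\sum|c_j|^2)^{1/2}$. This holds simultaneously for polynomially many sums.

Put $\beta_1=(1-\gamma)\beta/3$ and $\beta_2=\beta/3$.

**Lemma 3.** Let $\widetilde Z_k=\mathbb E_kZ_{k+1}=Z_k+\mathcal O(\beta)$, $\bar x_k=|x_k|+|x_{k+1}|$ and $B=(1-\beta_2)I+\frac{\gamma\beta}9\mathbf 1\mathbf 1^\top$. There are bounded martingale differences
$$\chi_{k+1}=\gamma a_{k+1}\mathbf e_{a_k}+\mathcal O(\beta+\bar x_k+\|Z_k\|)$$
such that
$$\widetilde Z_{k+1}=B\widetilde Z_k+\tfrac{2\gamma\beta}9y_{k+1}\mathbf 1+\beta\chi_{k+1}+\beta\,\mathcal O\big(\beta+\bar x_k^2+\bar x_k\|Z_k\|\big).\tag{12}$$
For $K/4\le j\le k$, the following hold.

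(a) $\|Z_k\|\le R_k+Y_k$ for adapted processes $R,Y\ge0$. Here $\mathbb ER_k^2\le C\beta$, and w.h.p. $R_k\le L\sqrt\beta$. Also $Y_k\le Y_j+C\max_{j\le i\le k}|x_i|$, and $\mathbb EY_k\le C\delta$ at sampled times.

(b) $\|Z_k\|\le\|Z_j\|+C\beta\big(1+\max_{j\le i\le k}\|\sum_{n=j+1}^i\chi_n\|+\sum_{i=j}^k|x_i|\big)$.

(c) $g_k-g_j=\beta\sum_{i=j+1}^k\chi_i(0)+\beta\,\mathcal O\big(1+\sum_{i=j}^k(\beta+|x_i|+\|Z_i\|)\big)$.

The error in (12) is too large when the critic is fast, so we also need an exact decomposition. Let $\mathcal H$ be the space of functions $f(a,Z)$ on $\{-1,0,1\}\times\{\|Z\|\le2\gamma\}$ that are affine in $Z$, with the supremum norm. Write $f_k=f(a_k,Z_k)$.

**Lemma 4.** For each $f\in\mathcal H$ there are a number $\bar f\in[\min f,\max f]$, functions $f',h^f\in\mathcal H$ and martingale differences $\varphi^f$ such that
$$f_k=\bar f+h^f_k-h^f_{k+1}+\varphi^f_{k+1}+y_kf'_k.\tag{13}$$
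They satisfy $\|f'\|,|\varphi^f|\le C\|f\|$ and $|h^f(a,Z)|\le C\|f\|(1+\|Z\|/\beta)$. If $\gamma$ is a small enough absolute constant, the function $\phi(a,Z)=Z(0)$ satisfies
$$\bar\phi=0,\qquad\overline{\phi'}\ge c,\qquad\mathbb E_k(\varphi^\phi_{k+1})^2\ge c\,\mathbb 1\{a_k=0,\ |x_k|\le1/2\}.$$

The next lemma transfers the smallness of $x$ to the other variables. Put
$$S(k,t)=\max_{k\le i\le j\le k+t}\Big|\sum_{n=i}^{j-1}g_n\Big|.$$

**Lemma 5.** Let $k$ be a sampled time and $I=[k,k+9t]$. Typically,
$$\max_I|\ell|\le C\Big(\eta S(k,9t)+\frac{L^3\delta}{\alpha t}+\iota\Big).\tag{14}$$
If $t\ge L^{-30}\delta^{-2}$, then typically also
$$\max_I|g|\le\max_{i,j\in I}|g_i-g_j|+C\Big(\beta+\frac{L^3\delta}{\alpha\eta t^2}\Big).\tag{15}$$

The last lemma says that a noisy mode without damping cannot stay small.

**Lemma 6.** Let $D,\omega>0$ and $\zeta\in\mathbb C$. Let $T\ge2$ and $n\le L^2+1$ be positive integers with $nT=o(K)$. Suppose that
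$$1\le|\zeta|^T\le C,\qquad LD|\zeta|^{-nT}\le\omega\sqrt T\le CLD,$$
and that either $n=1$ or $|\zeta|^{2T}\ge2$. For large $K$, no adapted processes $A_k\in\mathbb C$ and $\Sigma_k\in[0,\infty]$ satisfy all of the following.

(E1) At each time $\tau+jT$ with $0\le j\le n$, typically $\Sigma\le D$. Moreover, $\Sigma_k\le D$ implies $|A_k|\le CD$.

(E2) Whenever $\Sigma_k\le L^3D$,
$$A_{k+1}=\zeta A_k+\omega(\psi_{k+1}+e_k).$$
Here $e_k=o(T^{-1/2})$ uniformly, and $\psi$ is a bounded martingale difference with $\mathbb E_k|\psi_{k+1}|^2\ge c\,\mathbb 1\{a_k=0\}$.

(E3) W.h.p. the following holds for all $K/4\le j<k\le K$. If $\Sigma_j\le D$, if $\Sigma\le L^3D$ on $[j,k)$, and if $|A|\le L^{5/2}D$ on $[j,k]$, then $\Sigma_k\le L^3D$.

We also use a standard fact. Let $M$ be a sum of $t$ bounded martingale differences with $\mathbb EM^2\ge ct$. Then $\mathbb EM^4\le Ct^2$, so the Paley–Zygmund inequality gives
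$$\mathbb P(|M|\ge c\sqrt t)\ge c,\qquad\mathbb E[-M]_+=\tfrac12\mathbb E|M|\ge c\sqrt t.\tag{16}$$

### A.5 Proof of Proposition 4

Here $\beta\ge L^{20}\delta^2$. Write $h=h^\phi$ and $\varphi=\varphi^\phi$. By (11) and (13),
$$\sum_{n=i}^{j-1}g_n=h_i-h_j+\sum_{n=i+1}^j\varphi_n+\mathcal O\Big(1+\sum_{n=i}^j|x_n|\Big).\tag{17}$$
Let $M(k,t)$ be the largest norm of a partial sum of $\chi$ or $\varphi$ in $[k,k+t]$. Bounding $h$ through Lemma 3(b) gives
$$S(k,t)\le C\Big(1+\frac{R_k}\beta+M(k,t)\Big)+C\Big(\frac{Y_k}\beta+\sum_{i=k}^{k+t}|x_i|\Big).\tag{18}$$
At sampled times $\mathbb E\varphi_{k+1}^2\ge c$, so (16) applies to sums of $\varphi$.

**Step 1: $\eta\le L\delta$.** The constants in this step do not depend on $\lambda^\star$.

With probability $1-\mathcal O(\delta)$, both $[K/8,K/4]$ and $(3K/4,K)$ contain a time with $|x|\le1/2$. Sum (11) between these two times. Since $1/\alpha=o(K)$, this gives $\sum\lambda_k\le3\lambda^\star K+o(K)$. At every sampled time, therefore,
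$$\mathbb E\lambda_k\le C\lambda^\star+o(1).\tag{19}$$

Put $s(t)=\min\{t\sqrt\beta,\sqrt t\}$ and let $t=o(\delta^{-2})$. We need two estimates.

First, at every sampled time,
$$S(k,t)\le S'+S'',\qquad\mathbb ES'^2\le Cs(t)^2,\qquad\mathbb ES''\le C\delta t.$$
For $t\le1/\beta$ this follows by summing Lemma 3(a). For larger $t$ it follows from (18) and Doob's inequality.

Second, some sampled time $k$ satisfies
$$\mathbb E\Big[-\sum_{i=k}^{k+t-1}g_i\Big]_+\ge c\,s(t).\tag{20}$$
Indeed, by (16) and (17), the left side is at least $c\sqrt t-C\beta^{-1/2}-C\delta t$. This proves (20) for $t\ge t_1=\lceil C'/\beta\rceil$ with $C'$ large. For $t<t_1$, apply that case to a multiple of $t$ in $[t_1,2t_1]$. By subadditivity of the positive part, one of its blocks of length $t$ satisfies (20).

Suppose that $\eta>L\delta$. For a small constant $c_1$, let $t$ be the least positive integer with $\eta s(t)\ge c_1$. Then $t=o(\delta^{-2})$. Put $\eta'=\eta$ if $t>1$, and $\eta'=c_1/s(1)\le\eta$ if $t=1$. In both cases $c_1\le\eta's(t)\le2c_1$.

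Let $S=S(k,t)$, with $k$ as in (20). We claim that $\eta'S\le\Lambda$ implies
$$\lambda_{k+t}\ge\frac{\eta'}2\Big[-\sum_{i=k}^{k+t-1}g_i\Big]_+.$$
This is immediate if $t=1$ or if the projection at $\Lambda$ never acts. Otherwise, starting from the last time it acts, $\lambda_{k+t}\ge\Lambda-\eta S/2\ge\eta S/2$.

The complementary event is controlled by
$$\eta'S\,\mathbb 1\{\eta'S>\Lambda\}\le2\eta'S''+4(\eta'S')^2/\Lambda.$$
Hence $\mathbb E\lambda_{k+t}\ge cc_1-Cc_1^2-C\delta t/s(t)$, and the last term is $o(1)$. Choose $c_1$ small, and then fix $\lambda^\star$ small. This contradicts (19).

**Step 2: $\alpha\eta\le L^{17}\delta^4$.** For $t\ge1/\beta$, (14) and (18) show that typically
$$\max_{[k,k+9t]}|\ell|\le C\Big(\eta L\sqrt t+\eta L^3\delta t+\frac{L^3\delta}{\alpha t}\Big).\tag{21}$$
Let $w=\lceil L^{-7}\delta^{-2}\rceil$. For $t=w$ the right side is $o(1)$, by Step 1 and Proposition 3. So typically no projection acts in $[\tau,\tau+w]$. Then (17) and Lemma 3(a) give, typically,
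$$\ell_{\tau+w}-\ell_\tau=-\frac\eta2\Big(\sum_{i=\tau+1}^{\tau+w}\varphi_i+o(\sqrt w)\Big).$$
Now apply (21) with $t=\lceil L^{-10}\delta^{-2}\rceil$ at both endpoints. The left side is typically at most $o(\eta\sqrt w)+CL^{13}\delta^3/\alpha$ in absolute value. By (16), $\eta\sqrt w\le CL^{13}\delta^3/\alpha$, which proves the claim.

**Step 3: the mode.** Regard $d$ as an element of $\mathcal H$, and put
$$\kappa=\frac{1-\epsilon}2\,\overline{\phi'},\qquad\omega^2=\frac{\alpha\eta\bar d\kappa}2,\qquad v_k=\frac{\alpha\bar d\ell_k}\omega,\qquad D=L^6\delta.$$
Then $\kappa\asymp1$ and $cL^{80}\delta^3\le\omega\le L^9\delta^2$. Set $\Sigma_k=\max\{|\theta_k|,|v_k|,Y_k\}$ if $R_k\le L\sqrt\beta$, and $\Sigma_k=\infty$ otherwise.

By (21) with $t=\lceil1/\omega\rceil$, typically $|v_k|\le C(L\sqrt\omega+L^3\delta)\le D$ at a sampled time. Markov's inequality bounds $\theta_k$ and $Y_k$, so typically $\Sigma_k\le D$. All step sizes are now polynomially bounded in $K$, so terms involving $\iota$ are absorbed in the errors below.

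Suppose that $\Sigma_k\le L^3D$. Then $\|Z_k\|,\|Z_{k+1}\|\le CL\sqrt\beta$. Also $\ell_k$ and $\eta g_k$ are $o(1)$, so the projection does not act. For $A^0=\theta-\mathrm iv$, (11) becomes
$$A^0_{k+1}=(1+\mathrm i\omega)A^0_k+\omega F_k,\qquad F_k=\frac{v_k(d_k-\bar d)}{\bar d}+\frac{\mathrm i}\kappa(g_k-\kappa\theta_k).$$
By (13),
$$g_k-\kappa\theta_k=h_k-h_{k+1}+\varphi_{k+1}+y_k(\phi'_k-\overline{\phi'})+\mathcal O(\theta_k^2).$$
For $(p,f)=(v,d)$ and $(p,f)=(y,\phi')$, a second use of (13) gives
$$p_k(f_k-\bar f)=p_kh_k^f-p_{k+1}h^f_{k+1}+p_k\varphi^f_{k+1}+(p_{k+1}-p_k)h^f_{k+1}+p_ky_kf'_k.$$
Here $|p_{k+1}-p_k|\le C\omega$, and each $h$ term is at most $CL/\sqrt\beta$.

Collect the telescoping terms in
$$G_k=v_kh^d_k/\bar d+\mathrm i\,(h_k+y_kh_k^{\phi'})/\kappa,$$
and put $A=A^0+\omega G$. Then $A$ obeys the recursion in (E2), with
$$\zeta=1+\mathrm i\omega,\qquad\psi=\mathrm i\varphi/\kappa+\mathcal O(L^3D),\qquad|e_k|\le C\big(\omega L/\sqrt\beta+L^6D^2\big).$$

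Take $n=1$ and $T=\lceil(LD/\omega)^2\rceil=o(K)$. These meet the numerical conditions of Lemma 6. Moreover,
$$|e_k|\sqrt T\le C\big(L^2D/\sqrt\beta+L^6D^2\sqrt K\big)\le C(L^{-2}+L^{-22}).$$
With the variance bound in Lemma 4, this proves (E2).

Finally, $\Sigma_k\le L^3D$ implies $\omega|G_k|,\ \omega|G_{k+1}|\le C\omega L/\sqrt\beta\le D$. This completes (E1). Together with the bound on $Y$ in Lemma 3(a), it also gives (E3). Lemma 6 yields a contradiction. ∎

### A.6 Proof of Proposition 5

Here $\beta\le L^{20}\delta^2$, so $L\sqrt\beta\le L^{11}\delta$. For a sampled time $k$ and $I=[k,k+9t]$, Lemma 3(a) shows that typically
$$\sum_{i\in I}(\beta+|x_i|+\|Z_i\|)\le CL^{11}\delta t.\tag{22}$$
For $t\ge L^{-30}\delta^{-2}$, Lemma 3(c) and (15) then give, typically,
$$\max_I|g|\le C\Big(\beta L\sqrt t+\beta L^{11}\delta t+\frac{L^3\delta}{\alpha\eta t^2}\Big).\tag{23}$$

**Step 1: $\alpha\eta\beta\le L^{67}\delta^6$.** Let $w=\lceil L^{-23}\delta^{-2}\rceil$. By (22) and Lemma 3(c), typically
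$$g_{\tau+w}-g_\tau=\beta\Big(\sum_{i=\tau+1}^{\tau+w}\chi_i(0)+o(\sqrt w)\Big).$$
The expansion of $\chi$ shows that $\mathbb E\chi_i(0)^2\ge c$ at sampled times. Apply (23) with $t=\lceil L^{-26}\delta^{-2}\rceil$ at both endpoints, and use (16). We get $\beta\sqrt w\le CL^{55}\delta^5/(\alpha\eta)$, as required. As before, terms involving $\iota$ are absorbed from now on.

**Step 2: an unstable root.** Put $\kappa=\gamma(1-\epsilon)/9$ and consider
$$z^2(z+\beta_1)+\alpha\eta\beta\kappa/2=0.\tag{24}$$
The cubic is positive on $[-\beta_1,\infty)$ and increasing to the left of $-\beta_1$. It thus has exactly one real root, $-\beta_1-2\sigma$, with $\sigma>0$. Let $z$ be a nonreal root and $\omega=|z|$. Vieta's formulas give
$$\operatorname{Re}z=\sigma,\qquad\omega^2=2\sigma(\beta_1+2\sigma),\qquad\omega^2(\beta_1+2\sigma)=\alpha\eta\beta\kappa/2.$$
Consequently,
$$2\sigma\le\omega\le\beta_1+2\sigma\asymp\beta+\omega,\qquad\alpha\eta\beta\asymp\omega^2(\beta+\omega),\qquad|\operatorname{Im}z|\ge\omega/2.\tag{25}$$
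Step 1 gives $\omega\le L^{23}\delta^2$. Treating $\omega\ge\beta$ and $\omega\le\beta$ separately, Proposition 3 gives
$$\sigma\ge c\min\{\beta,\alpha\eta/\beta\}\ge cL^{60}/K.$$

Take $D=L^{14}\delta$, $\zeta=1+z$, $T=\lceil1/\sigma\rceil$ and $n=\lceil L^2\rceil$. Then
$$nT=o(K),\qquad1+2\sigma\le|\zeta|^2\le1+4\sigma,\qquad\omega\sqrt T\asymp\sqrt{\beta+\omega}.$$
Since $|\zeta|^{-nT}\le e^{-cL^2}$, the numerical conditions of Lemma 6 hold.

**Step 3: condition (E1).** Let $m_k$ be the mean of the three entries of $\widetilde Z_k$. Define
$$q_k=\widetilde Z_k(0)-m_k,\qquad v_k=\alpha\ell_k/\omega,\qquad u_k=\omega\widetilde Z_k(0)/\beta.$$
Set $\Sigma_k=\max\{|\theta_k|,|v_k|,|u_k|,Y_k\}$ if $R_k\le L\sqrt\beta$, and $\Sigma_k=\infty$ otherwise.

Take $t=\lceil1/\omega\rceil$. By (23) and (25), typically $\max_I|g|\le CL^{13}\delta\beta/\omega$, and hence $|u_k|\le D$. Combining this with (22),
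$$S(k,9t)\le CL^{13}\delta t\,\frac\beta{\beta+\omega}.$$
Now (14) and (25) give $|v_k|\le CL^{13}\delta$. With Markov's inequality for $\theta_k$ and $Y_k$, typically $\Sigma_k\le D$.

Let $\vartheta=(z+\beta_1)/(z+\beta_2)=1-\gamma\beta_2/(z+\beta_2)$, and define
$$A=\theta+\frac\alpha z\ell+\frac z{\beta\kappa}(m+\vartheta q)=\theta+\frac\omega zv+\frac z{\omega\kappa}u+\mathcal O(|q|).\tag{26}$$
The second form uses $|z|\le|z+\beta_2|$. If $\Sigma_k\le D$, then $|q_k|\le CD$ by Lemma 3(a), so $|A_k|\le CD$.

**Step 4: condition (E2).** Let $\Sigma_k\le D_*=L^3D$, and note that $\beta,\omega\le D_*^2$. By (25), the unprojected dual step changes $v$ by at most
$$C\omega\big(|\widetilde Z_k(0)|+|u_k|+\beta+\omega\big)\le D.$$
Since $\omega D_*/\alpha=o(1)$, the projection does not act. Let $\bar\chi$ be the mean of the entries of $\chi$. Equations (11) and (12) become
$$\begin{aligned}\theta_{k+1}&=\theta_k+\alpha\ell_k+\omega\,\mathcal O(D_*^2),\\\ell_{k+1}&=\ell_k-\tfrac\eta2\big(m_k+q_k+\mathcal O(\beta)\big),\\m_{k+1}&=(1-\beta_1)m_k+\beta\big(\kappa\theta_k+\bar\chi_{k+1}+\mathcal O(D_*^2)\big),\\q_{k+1}&=(1-\beta_2)q_k+\beta\big(\chi_{k+1}(0)-\bar\chi_{k+1}+\mathcal O(D_*^2)\big).\end{aligned}\tag{27}$$
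By (24), $-\alpha\eta/(2z)=z(z+\beta_1)/(\beta\kappa)$. Substituting (27) into (26) therefore gives the recursion in (E2), with
$$\psi=\frac z{\omega\kappa}\big(\bar\chi+\vartheta(\chi(0)-\bar\chi)\big),\qquad|e_k|\le CD_*^2.$$
Here $D_*^2\sqrt T\le D_*^2\sqrt K=L^{-6}$. When $a_k=0$, the bracket in $\psi_{k+1}$ equals $\gamma a_{k+1}(1+2\vartheta)/3+o(1)$. Since $|\vartheta-1|\le\gamma$, the variance condition holds.

**Step 5: condition (E3).** Take $j<k$ as in (E3). The last line of (27) gives, w.h.p.,
$$|q_i|\le|q_j|+CL\sqrt\beta+CD_*^2\le CD\qquad(j\le i\le k).$$
Multiply (26) by $z$ and take imaginary parts. This eliminates $v$ and yields
$$\kappa\theta_i=-\frac{2\sigma}\omega u_i+\mathcal O(L^{5/2}D).\tag{28}$$
Add the last two lines of (27) and insert (28):
$$u_{i+1}=(1-\beta_1-2\sigma)u_i+\omega\big(\chi_{i+1}(0)+\mathcal O(L^{5/2}D)\big).$$
As $\beta_1+2\sigma\ge\omega$, w.h.p. $|u_i|\le D+CL\sqrt\omega+CL^{5/2}D$ on $[j,k]$. Now (28), (26) and Lemma 3(a) bound $\theta$, $v$ and $Y$, in turn, by $CL^{5/2}D$. This proves (E3), and Lemma 6 yields a contradiction. ∎

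## B Proof of Technical Lemmas

### B.1 Proof of Lemma 1

The first bound is immediate. By strong duality (Altman, 1999, Theorem 3.6), some $\bar\lambda\ge0$ satisfies $\mathcal L(\pi,\bar\lambda)\le V_0^{\pi^\star}(\rho)$ for all $\pi$. Inserting the Slater policy gives $\|\bar\lambda\|\le1/(\xi(1-\gamma))=\Lambda/2$. Hence $\Delta(\pi)\ge\frac\Lambda2\sum_i[b_i-V_i^\pi(\rho)]_+$, and $\Lambda\ge2$. ∎

### B.2 Proof of Lemma 2

Consider two tables updated with the same rewards and samples. Their distance never increases. It shrinks by the factor $1-(1-\gamma)\beta\le1-\beta/2$ whenever three consecutive actions are distinct, because all three entries are then updated.

Couple the actions with independent uniform ones. By (H), the expected number of disagreements is at most $\delta K+1$. With probability $1-o(1)$, at least $cK$ disjoint triples of distinct actions therefore occur before time $K/8$.

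Let $J_k$ be the critic for the constant reward $1$. The constant table $1/(1-\gamma)$ is fixed by its update, and $\beta K\ge c/\delta$ by Proposition 3. So on this event $\|J_k-1/(1-\gamma)\|\le\iota$ for $k\ge K/8$. Since $\|U_k\|\le1/(1-\gamma)$, we also get $\|Z_k\|\le\iota+\gamma/(1-\gamma)\le2\gamma$.

By linearity, $\widehat Q_{1,k}=(J_k+U_k)/2$ and $\widehat Q_{0,k}=\lambda^\star(J_k-U_k)/2$. This gives (11). ∎

### B.3 Proof of Lemma 3

By (10), $\widetilde Z_k=Z_k+\beta\,\mathbf e_{a_k}\Gamma_k(a_k)$, where
$$\Gamma_k(a)=\tfrac\gamma3\mathbf 1^\top Z_k+\tfrac{2\gamma}3y_kd_k-Z_k(a).$$
Now $Z_{k+1}=Z_k+\mathcal O(\beta)$, and $y_{k+1}$ is known at time $k$. Hence
$$\mathbb E_k\widetilde Z_{k+1}(a)-\widetilde Z_k(a)=\beta\,\frac{1+ay_k}3\Big(\tfrac\gamma3\mathbf 1^\top Z_k+\tfrac{2\gamma}3y_{k+1}d_k-Z_k(a)+\mathcal O(\beta)\Big).$$
Define $\beta\chi_{k+1}=\widetilde Z_{k+1}-\mathbb E_k\widetilde Z_{k+1}$. This gives (12), and the expansion of $\chi$ follows from (10).

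The matrix $B$ is nonnegative with row sums $1-\beta_1$. Unrolling (12) from time $K/8$ proves (a), with
$$R_k=C\beta+\Big\|\beta\sum_{K/8\le j<k}B^{k-1-j}\chi_{j+1}\Big\|,\qquad Y_k=C\beta\sum_{K/8\le j<k}(1-\beta_1)^{k-1-j}\bar x_j.$$
For (b), unroll from time $j$ and sum the martingale term by parts, using $\sum_n\|B^n-B^{n+1}\|\le C$. For (c), sum the increments of coordinate $0$ in (12). ∎

### B.4 Proof of Lemma 4

Let $P_y$ be the kernel of $(a,Z)$ given by (10), when the next action is $a'$ with probability $(1+a'y)/3$. It preserves the box $\|Z\|\le2\gamma$ and the space $\mathcal H$.

Run two copies of $P_0$, from $(a,Z)$ and $(a',Z')$, with the same subsequent actions. Let $E_t$ be the difference of their tables. Then $\|E_1\|\le\|Z-Z'\|+8\beta\gamma$. The contraction in B.2 gives
$$\sum_{t\ge1}\mathbb E\|E_t\|\le\frac C\beta\big(\|Z-Z'\|+\beta\gamma\big),\tag{29}$$
with an absolute constant $C$. In particular, $P_0$ has a unique stationary law. Let $\bar f$ be the stationary mean of $f$.

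An affine function on the box is $C\|f\|$-Lipschitz. So the series
$$h^f=\sum_{t\ge0}\big(P_0^tf-P_0^tf(0,0)\big)$$
converges and solves $h^f-P_0h^f=f-\bar f$. By (29),
$$|h^f(a,Z)-h^f(a',Z')|\le C\|f\|\big(1+\|Z-Z'\|/\beta\big).$$

Let $Z^\pm$ be the table after one update with next action $\pm1$. Define
$$f'=\tfrac13\big(h^f(1,Z^+)-h^f(-1,Z^-)\big),\qquad\varphi^f_{k+1}=h^f_{k+1}-\mathbb E_kh^f_{k+1}.$$
Then $P_yh^f=P_0h^f+yf'$, which gives (13). The three possible next tables differ by $\mathcal O(\beta)$, which gives the bounds on $f'$ and $\varphi^f$.

The symmetry $(a,Z(\cdot))\mapsto(-a,-Z(-\,\cdot))$ shows that $\bar\phi=0$. To estimate $\phi'(a,Z)$, start the two copies at $(1,Z^+)$ and $(-1,Z^-)$. Then
$$3\phi'=\sum_{t\ge0}\mathbb EE_t(0),\qquad E_0(0)=E_1(0)=2\beta\gamma d\,\mathbb 1\{a=0\}.$$
For $t\ge1$,
$$E_{t+1}(0)=\big(1-\beta\mathbb 1\{a_t=0\}\big)E_t(0)+\beta\gamma\,\mathbb 1\{a_t=0\}E_t(a_{t+1}).$$
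The sum $\sum_{n>t}\prod_{t<i<n}(1-\beta\mathbb 1\{a_i=0\})$ has mean $3/\beta$ and is independent of $E_t$. Unrolling the recursion and using (29),
$$3\phi'\ge6\gamma d\,\mathbb 1\{a=0\}-3\gamma\sum_{t\ge1}\mathbb E\|E_t\|\ge3\gamma\,\mathbb 1\{a=0\}-C\gamma^2,$$
where $C$ is absolute.

The stationary probability of $a=0$ is $1/3$, so $\overline{\phi'}\ge c$ for small $\gamma$. If $a_k=0$, the values of $h^\phi_{k+1}$ for $a_{k+1}=\pm1$ differ by at least $c$. If also $|x_k|\le1/2$, each occurs with probability at least $1/6$. This proves the variance bound. ∎

### B.5 Proof of Lemma 5

By Markov's inequality, typically $\sum_{i\in I}|x_i|\le L^3\delta t$. Any $t$ consecutive times in $I$ then include one with $|\theta|\le3L^3\delta$. Put $\ell_*=C'(L^3\delta/(\alpha t)+\iota)$ with $C'$ large.

Suppose that $\ell>\ell_*$ throughout a subinterval of length $3t$. By (11), $\theta$ would rise by more than $6L^3\delta$ between two such times, which is impossible. The same applies to $\ell<-\ell_*$. So every subinterval of length $3t$ contains a time with $\ell\le\ell_*$ and a time with $\ell\ge-\ell_*$.

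Next, the oscillation of $\lambda$ on $I$ is at most $\eta S(k,9t)/2$. To see this, let $i<j$ and $\lambda_j>\lambda_i$. After the last time before $j$ at which $\lambda\le\lambda_i$, the projection at $0$ does not act, so the rise is at most the sum of the unprojected increments. Decreases are symmetric. This proves (14).

For (15), Proposition 3 gives $\ell_*=o(1)$. If $g$ vanishes or changes sign on $I$, there is nothing to prove. Suppose that $g\ge g_*>0$ on $I$; the negative case is symmetric. Then $\lambda$ is nonincreasing on $I$. The first third of $I$ contains a time with $\ell\le\ell_*$, and the last third contains a time with $\ell\ge-\ell_*>-\lambda^\star$. No projection acts between these times, so $3t\eta g_*/2\le2\ell_*$. Since $\iota/\eta\le\beta$, this proves (15). ∎

### B.6 Proof of Lemma 6

On steps with $\Sigma_k>L^3D$, define $\psi_{k+1}$ to be an independent random sign. By (E1), with probability $1-\mathcal O(1/L)$ we have $\Sigma\le D$ at all times $\tau+jT$, $0\le j\le n$.

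Consider one of the $n$ blocks of length $T$. Up to and including the first time at which $\Sigma>L^3D$, (E2) and Azuma's inequality give, w.h.p.,
$$|A|\le C(D+L\omega\sqrt T)\le CL^2D.$$
By (E3), no such time exists. So with probability $1-o(1)$, the recursion in (E2) holds throughout $[\tau,\tau+nT]$.

On that event, unroll the recursion and use $\sum_{j<nT}|\zeta|^{-j}\le CT$:
$$\Xi:=A_\tau+\omega\sum_{j<nT}\zeta^{-j-1}\psi_{\tau+j+1}=\zeta^{-nT}A_{\tau+nT}+o(\omega\sqrt T)=o(\omega\sqrt T).$$

Now condition on $\tau$ and on the history up to $\tau$. Each later action equals $0$ with probability $1/3$. Therefore
$$\mathbb E|\Xi|^2\ge|A_\tau|^2+c\omega^2T,\qquad\mathbb E|\Xi|^4\le C\big(|A_\tau|^2+\omega^2T\big)^2.$$
By the Paley–Zygmund inequality, $|\Xi|\ge c\omega\sqrt T$ with probability at least $c$. This is a contradiction for large $K$. ∎
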